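# The complexity of cover inequality separation for rows of bounded ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klabjan et al. (Oper. Res. Lett. 23 (1998) 35–40) proved that separating cover inequalities from an LP solution is NP-hard. We show that if the nonzero coefficients of each row differ by at most a fixed factor $\rho>1$, then the problem is polynomially solvable and has the same running time exponent as $\lceil\rho\rceil$-SUM. For extreme points we give a bound in terms of $\rho$ and the number of rows. Under the exponential time hypothesis it is tight up to a constant factor in the exponent, and a polylogarithmic number of rows does not suffice for polynomial time. We also determine, unconditionally and up to a polynomial, the worst-case extension complexity of a row of given ratio together with its cover inequalities.

*Keywords:* Integer programming; Cover inequalities; Separation problem; $k$-SUM; Extended formulations

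## 1. Introduction

A cutting plane algorithm only has to separate points that satisfy its current linear program. We study how much this restriction is worth for cover inequalities.

Consider a binary integer program with data $A\in\mathbb Z_+^{m\times n}$, $d\in\mathbb Z_+^m$ and LP relaxation

$$\max\{cx:\ Ax\le d,\ 0\le x\le 1\}.\tag{1}$$

Let $N=\{1,\dots,n\}$, let $e$ be the all-ones vector, and write $v(S)=\sum_{i\in S}v_i$. For a point $x$ we always put $y=e-x$. A *cover* of a row $(a,b)$ of $(A,d)$ is a set $C\subseteq N$ with $a(C)>b$. Its *cover inequality* is $x(C)\le|C|-1$, that is, $y(C)\ge1$. Every violated cover contains a violated minimal cover.

**Problem DSP**

*Input:* $(A,d,c)$ and a point $x^*$ that is optimal for (1).

*Output:* Does some row have a cover $C$ with $y^*(C)<1$?

Problem DSP1 is the case in which $x^*$ is an extreme point.

Crowder et al. [7] conjectured that violated cover inequalities can be found in polynomial time. Ferreira [9] proved NP-hardness for points that need not satisfy the row. Klabjan et al. [16] stressed that an LP solution does satisfy it, and proved that DSP with one row and DSP1 are nevertheless NP-complete. They solved DSP1 in linear time for constant $m$. They also stated that it is polynomial for polylogarithmic $m$, but their algorithm enumerates $2^m$ sets and is then only quasi-polynomial.

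Hardness has since been proved for lifted covers [11], and for extended covers, $(1,k)$-configurations and weight inequalities [8]. The polynomial cases known to us require small coefficients [15], few distinct coefficients [12], or few fractional components in $x^*$ [8,16].

We use a parameter that imposes none of these restrictions. The *ratio* of a row is its largest coefficient $\bar a$ divided by its smallest nonzero coefficient. For an integer $k\ge2$, a row is *$k$-balanced* if any $k$ of its nonzero coefficients sum to at least $\bar a$. A row of ratio at most $k$ is $k$-balanced, and every row is $n$-balanced. Our bounds are expressed through

$$\Phi(m,k)=\sum_{j=0}^k\binom mj .$$

With $\kappa=\min\{k,m\}$ we have $\max\{m+1,2^\kappa\}\le\Phi(m,k)\le(3m/\kappa)^\kappa$. Logarithms are in base 2.

In Sections 2 and 3 we show that the conjecture of Crowder et al. holds for rows of ratio at most a fixed $\rho>1$, however many rows there are. The best possible exponent is exactly that of $\lceil\rho\rceil$-SUM. We also solve DSP1 for $k$-balanced rows with $O(mn)+\Phi(m,k)^{O(1)}$ arithmetic operations.

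In Section 4 we prove a lower bound of $\Phi(m,k)^{\Omega(1)}$ under the exponential time hypothesis (ETH). It holds whenever $m$ and $k$ grow regularly with $n$ and $\Phi(m,k)$ exceeds a certain fixed power of $n$. In particular, the polylogarithmic statement of [16] contradicts ETH.

In Section 5 we prove a counterpart that needs no hypothesis. The polytope defined by the bounds, a row of ratio at most $k$ and its cover inequalities has worst-case extension complexity $\Phi(n,k)^{\Theta(1)}$.

In Section 6 we show that the polynomial case really is due to LP feasibility. Even for ratio $1+\varepsilon$, separation is NP-complete if the row may be violated by a factor $1+\varepsilon$. For the same ratio it is NP-complete for extended covers at LP solutions.

## 2. The separation problem is as hard as $k$-SUM

Our lower bounds in Sections 3–5 all use one reduction from the following problem.

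**Problem $k$-SUM**

*Input:* Nonempty lists $L_1,\dots,L_k$ of nonnegative integers.

*Output:* Are there $u_p\in L_p$, $p=1,\dots,k$, with $u_1+\dots+u_{k-1}=u_k$?

By repeating entries we may assume that each list has at least eight.

**Proposition 1.** *Let $k\ge2$ and let $\varepsilon\in(0,1]$ be a fixed rational. Suppose an instance of $k$-SUM has $n$ entries of at most $\ell$ bits. With $O(n)$ arithmetic operations we can construct a row $(a,b)$ of ratio at most $k-1+\varepsilon$ and a point $x^*\in[0,1]^n$ with $ax^*=b$, such that $x^*$ violates a cover inequality if and only if the answer is yes. The coefficients, $b$, and a common denominator of $x^*$ have $O(\ell+k+\log n)$ bits.*

**Proof.** Let $r=k-1$, $B=r2^\ell$ and $M=\lceil1/\varepsilon\rceil k2^rB$. Let $U$ index the entries of $L_1,\dots,L_r$, and let $V$ index those of $L_k$. If $i\in U$ is an entry $u$ of $L_p$ and $j\in V$ is an entry $v$ of $L_k$, define

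$$a_i=M+2^{p-1}B+u,\qquad t_j=rM+(2^r-1)B+v,\qquad a_j=t_j+2.$$

All coefficients lie between $M$ and $rM+2^rB+1$, so the ratio is at most $r+\varepsilon$.

We claim that $R\subseteq U$ satisfies $a(R)=t_j$ if and only if it consists of one entry from each of $L_1,\dots,L_r$ and these entries sum to $v$. Sufficiency is clear. For necessity, $|R|>r$ gives $a(R)\ge kM>t_j$, and $|R|<r$ gives $a(R)\le(r-1)(M+2^rB)<t_j$. So $|R|=r$. Any $r$ entries sum to less than $B$. Hence the entries in $R$ sum to $v$ and their multipliers $2^{p-1}$ sum to $2^r-1$. A sum of $r$ powers of two has $r$ binary ones only if the powers are distinct. This proves the claim.

Now define

$$W=a(U),\quad b=W+1,\quad f_j=W-t_j+1,\quad D=\sum_{j\in V}a_jf_j-\sum_{i\in U}a_i^2,$$

$$x_i^*=1-a_i/D\quad(i\in U),\qquad x_j^*=f_j/D\quad(j\in V).$$

Since $W\ge8rM$ and $1\le t_j<2rM$, we have $W/2\le f_j\le W$. Also $|V|\ge8$, and $a_i\le2M$ for $i\in U$. Thus $D\ge4MW-2MW=2MW$. It follows that $x^*\in[0,1]^n$ and that $x_j^*\le\frac12$ for $j\in V$. The definition of $D$ gives $ax^*=W+1=b$.

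A violated cover meets $V$ because $W<b$. It meets $V$ only once because $y^*_j\ge\frac12$ on $V$. So it has the form $C=(U\setminus R)\cup\{j\}$ with $R\subseteq U$ and $j\in V$. Such a set is a cover if and only if $a(R)\le t_j$. It satisfies $y^*(C)<1$ if and only if $W-a(R)<f_j$, that is, $a(R)\ge t_j$. The claim completes the proof. □

The point $x^*$ is optimal for $c=a$, so we have an instance of DSP with one row. To make it an extreme point we add *set packing rows* $x(S)\le1$. These have ratio 1 and imply their own cover inequalities.

**Proposition 2.** *Let $x^*\in[0,1]^n$ satisfy $ax^*\le b$ and have a common denominator $D$ with $h$ bits. We can add $3h$ variables and $n+3h$ set packing rows with $O(nh)$ nonzeros to the row $(a,b)$, and choose $c$, so that (1) has a unique optimal solution and this solution extends $x^*$.*

**Proof.** Introduce variables $w_p,w'_p,z_p$ for $0\le p<h$. For an integer $t\ge0$, let $I(t)$ be the set of positions of its binary ones. Add the rows

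$$\begin{aligned}
&w_p+z_p\le1,\quad w'_p+z_p\le1, &&0\le p<h,\\
&w_p+w'_p+z_{p+1}\le1, &&0\le p<h-1,\\
&w(I(D))\le1,\\
&x_i+w(I(Dy_i^*))\le1, &&i\in N.
\end{aligned}$$

Suppose all of them are tight. The first two lines give $w'_p=w_p=2^pw_0$ and $z_p=1-w_p$. The third gives $w_0=1/D$, and the fourth gives $x=x^*$. This point lies in the unit cube and satisfies $ax\le b$. It is therefore the unique optimum when the objective is the sum of the left-hand sides of the added rows. □

## 3. Polynomial separation for balanced rows

Zero coefficients play no role in a cover, so we delete them. In a $k$-balanced row, averaging over $k$-element subsets gives

$$a(S)\ge|S|\,\bar a/k\qquad\text{if }|S|\ge k.\tag{2}$$

If $x\in[0,1]^n$, $ax\le b$ and $y(S)<1$, then

$$\sum_{i\notin S}a_ix_i=ax-a(S)+\sum_{i\in S}a_iy_i<b-a(S)+\bar a.\tag{3}$$

So a violated cover can leave out very little of $x$. Del Pia et al. [8, proof of Theorem 5] use feasibility in a related way, for $(1,k)$-configurations at points with a constant number of fractional components.

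Partition $N$ into

$$N_1=\{i:y_i\le\tfrac1{2k}\},\quad N_2=\{i:\tfrac1{2k}<y_i<\tfrac12\},\quad N_3=\{i:y_i\ge\tfrac12\}.$$

**Proposition 3.** *Suppose $x\in[0,1]^n$ satisfies a $k$-balanced row and violates one of its cover inequalities. Then $|N_2|<4k$, and there is a violated cover $C$ for which $(N_1\setminus C)\cup(N_3\cap C)$ consists of at most $k$ indices, all fractional in $x$.*

**Proof.** Let $C$ be a violated cover. From $y(C)<1$ we get $|N_2\cap C|<2k$ and $|N_3\cap C|\le1$. By (3), $\sum_{i\notin C}a_ix_i<\bar a$. Together with (2) this gives $|N_2\setminus C|<2k$. It also gives $|N_1\setminus C|\le k$, because $\frac{k+1}k(1-\frac1{2k})\ge1$.

Suppose that $|N_1\setminus C|=k$ and $N_3\cap C=\{j\}$. Then $a(N_1\setminus C)\ge a_j$ and $y(N_1\setminus C)\le\frac12\le y_j$. Hence $(C\setminus\{j\})\cup N_1$ is a violated cover, and we use it instead. Finally, add to $C$ every $i$ with $x_i=1$, and note that $C$ contains no $i$ with $x_i=0$. □

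**Theorem 1.** *Let $x\in[0,1]^n$ satisfy a $k$-balanced row and have $\alpha$ fractional components. We can find a violated cover, or determine that none exists, with $O(n+\Phi(\alpha,k)^6)$ arithmetic operations. Hence, for $k$-balanced rows, DSP is polynomially solvable when $k$ is fixed, and DSP1 can be solved with $O(mn)+\Phi(m,k)^{O(1)}$ operations for any $k$.*

**Proof.** If $|N_2|\ge4k$, there is no violated cover. Otherwise compute $a(N_1)$ and $y(N_1)$, and try all the sets described in Proposition 3. There are at most $2^{\min\{\alpha,4k\}}\le\Phi(\alpha,k)^4$ choices for $C\cap N_2$ and at most $\Phi(\alpha,k)$ for the rest. Each test takes $O(\alpha+1)$ operations. At an extreme point of (1) we have $\alpha\le m$. □

For fixed ratio we can identify the exponent. Let $s$ be the number of entries of a $k$-SUM instance. For DSP, let $s$ be $m+n$ plus the number of nonzeros of $A$, with $A$ given in sparse form and $x^*$ given over a common denominator. Let $\ell\ge\log s$ bound the bit length of the integers in the input. A problem *has exponent* $\gamma$ if it can be solved in time $s^\gamma\ell^{O(1)}$.

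**Theorem 2.** *Fix $\rho>1$ and $\gamma\ge1$, and let $k=\lceil\rho\rceil$. If one of the following problems has exponent $\gamma$, then all do:*

*(i) $k$-SUM;*

*(ii) DSP with $k$-balanced rows;*

*(iii) DSP with one row of ratio at most $\rho$;*

*(iv) DSP1 with rows of ratio at most $\rho$.*

**Proof.** Problems (iii) and (iv) are special cases of (ii). Propositions 1 and 2, with $\varepsilon\le\rho-k+1$, reduce (i) to (iii) and to (iv) in time $s\ell^{O(1)}$, using numbers of $O(\ell)$ bits.

It remains to reduce (ii) to (i). Since $\gamma\ge1$, we can treat each row separately on its support. Fix one of the at most $2^{4k}$ choices of $C\cap N_2$. We must then select at most $k$ indices, to be removed from $N_1$ or added from $N_3$, so that $a(C)>b$ and $y^*(C)<1$. After adding $k$ dummy indices that have no effect, we select exactly $k$ indices $i_1<\dots<i_k$.

The two inequalities and the $k-1$ order conditions each have the form

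$$v_1(i_1)+\dots+v_k(i_k)<t.\tag{4}$$

Clear the denominator and add constants so that all $v_p(i)$ are nonnegative integers. If $t<0$ there is no solution. Otherwise all the numbers lie in $[0,2^\lambda)$ for some $\lambda=O(\ell)$.

We replace (4) by equations using the rounding technique of Nederlof et al. [19]; see also [4, Section 6.3]. Put

$$\Delta_h=\lfloor t/2^h\rfloor-\sum_{p=1}^k\lfloor v_p(i_p)/2^h\rfloor .$$

Then (4) holds if and only if $1\le\Delta_0<k$, or $k\le\Delta_h<2k$ for some $0\le h<\lambda$. Indeed, (4) means $\Delta_0\ge1$, and $\Delta_h\ge k$ implies (4). Conversely, suppose $\Delta_0\ge k$. Since $\Delta_\lambda=0$, some $h<\lambda$ has $\Delta_h\ge k>\Delta_{h+1}$, and then $\Delta_h\le2\Delta_{h+1}+1<2k$.

The selection problem is thus a disjunction of $\ell^{O(1)}$ systems of $k+1$ equations. Each equation prescribes the sum of $k$ rounded values, and we discard a system if a prescribed sum is negative. Writing the equations of a system as digits in base $k2^\lambda$ gives a single equation $u_1(i_1)+\dots+u_k(i_k)=T$. Replacing each $u_k(i)$ by $T-u_k(i)$, and dropping negative values, gives an instance of $k$-SUM whose size is linear in the support of the row. □

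The usual sorting algorithm for $k$-SUM now gives exponent $\lceil k/2\rceil$. In particular, DSP has exponent 1 for $\rho\le2$. For $2<\rho\le3$ it is equivalent to 3SUM. See [1,5] for recent progress on 3SUM and $k$-SUM.

## 4. The bound for extreme points is tight under ETH

**Subset sum problem SSP**

*Input:* Nonnegative integers $u_1,\dots,u_q$ and $t$, each with at most $q$ bits.

*Output:* Is there a set $S$ with $u(S)=t$?

ETH asserts that, for some $\eta>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{\eta v})$. It implies that, for some $\eta'>0$, SSP cannot be solved in time $O(2^{\eta'q})$. This is a standard consequence of the sparsification lemma [14] and the textbook reduction from 3-SAT [6], which produces linearly many numbers of linear length.

We use the standard passage from subset sum to $(r+1)$-SUM. Given $rg$ numbers and a target $t$, split the numbers into $r$ groups of size $g$. Let $L_p$ list the sum of each subset of group $p$ four times, and let $L_{r+1}$ list $t$ eight times. This *grouped instance* has the same answer and at most $8r2^g$ entries. The next proposition chooses $r$ and $g$.

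**Proposition 4.** *For every $\mu\ge1$ there is $\beta>0$ such that, for all integers $m\ge2\mu$ and $k\ge2$, there are positive integers $r<k$ and $g$ with $\mu r2^g\le m$ and $rg\ge\beta\log\Phi(m,k)$.*

**Proof.** Let $r=\min\{k-1,\lfloor m/(2\mu)\rfloor\}$ and $g=\lfloor\log(m/(\mu r))\rfloor\ge1$. With $\kappa=\min\{k,m\}$ we have $\kappa/(4\mu)\le r\le\kappa$ and $m/\kappa\le m/r<2\mu2^g$. Hence

$$\log\Phi(m,k)\le\kappa\log(3m/\kappa)\le4\mu r\,(g+\log6\mu)\le4\mu(1+\log6\mu)\,rg.\qquad\square$$

Call a positive integer function $f$ *regular* if it is computable in time $O(n)$ and, for all large $n$, satisfies $f(n)\le n$ and $f(n+1)\le f(n)+1$.

**Theorem 3.** *Assume ETH. There is a constant $\delta>0$ with the following property. Let $m(n)$ and $k(n)\ge2$ be regular, and suppose that $\Phi_n=\Phi(m(n),k(n))\ge n^{1/\delta}$ for all large $n$. Then DSP1 with $n$ columns and at most $m(n)$ rows of ratio at most $k(n)$ cannot be solved in time $O(\Phi_n^\delta)$. This holds even if all integers in the input have at most $n$ bits, the optimum is unique, and all rows but one are set packing rows.*

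**Proof.** Consider an instance of SSP with $q\le rg$, padded with zeros to $rg$ numbers. Apply Proposition 1 with $\varepsilon=1$ to its grouped instance, and then apply Proposition 2. We get an equivalent instance of DSP1 of the stated form, with ratio at most $r+1$ and integers of $O(rg)$ bits. Since $g\le2^g$, there is an absolute constant $\mu$ such that the number of rows, the number of columns and the bit lengths are all at most $\mu r2^g$. Take $\beta$ from Proposition 4 for this $\mu$.

Suppose the hypotheses hold from $n_0$ on and an $O(\Phi_n^\delta)$ algorithm exists. Given an instance of SSP with $q$ large, find the least $n\ge n_0$ with $\beta\log\Phi_n\ge q$. Then $n>n_0$ and $m(n)\ge2\mu$. For all $m\ge1$,

$$\Phi(m+1,k+1)=\Phi(m,k+1)+\Phi(m,k)\le(m+2)\Phi(m,k)\le\Phi(m,k)^3 .$$

By regularity and the minimality of $n$, we get $\Phi_n\le\Phi_{n-1}^3<2^{3q/\beta}$.

Choose $r$ and $g$ by Proposition 4 for $m(n)$ and $k(n)$, so that $rg\ge q$. Build the instance above and fill it up to $n$ columns with zero columns of objective coefficient 1. Finding $n$ and building the instance take time $n^{O(1)}$, and $n\le\Phi_n^\delta$. So SSP is solved in time $2^{O(\delta q)}$, where the constant in the exponent is absolute. For small $\delta$ this contradicts ETH. □

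Thus, for regular $m$ and $k$, DSP1 is polynomially solvable if $\log\Phi_n=O(\log n)$, and under ETH it is not if $\log\Phi_n/\log n\to\infty$. We note three consequences under ETH.

- For a large fixed ratio $\rho$, time $n^{\Omega(\rho)}$ is necessary.
- With no bound on the ratio, $O(\log n)$ rows can be handled in polynomial time by the algorithm of [16], but no regular $m(n)=\omega(\log n)$ can.
- For $m=\lceil\log^pn\rceil$ with a fixed integer $p\ge2$, ratio $O(\log n/\log\log n)$ can be handled in polynomial time, but no regular $k(n)=\omega(\log n/\log\log n)$ can.

The second item shows that the polylogarithmic case of [16, Theorem 2] is false unless ETH fails. The same applies to its analogue for extended covers [8, Corollary 1], since the reduction from covers in [8, Theorem 2] preserves extreme points and the number of rows.

## 5. A tight bound for extended formulations

The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose solution set projects onto $P$. Equations are not counted. We study

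$$Q(a,b)=\{x\in[0,1]^n:\ ax\le b,\ y(C)\ge1\text{ for every cover }C\}.$$

Extension complexity does not increase when we take faces, affine sections or affine images, and it is subadditive under intersection. We also need three known results.

(F1) For nonempty polytopes, $\operatorname{xc}(\operatorname{conv}(P\cup P'))\le\operatorname{xc}(P)+\operatorname{xc}(P')+2$ [2].

(F2) The condition $a(S)>b$ can be expressed by an AND/OR formula with $n^{O(1)}$ occurrences of the literals "$i\in S$" and "$i\notin S$". This holds because every threshold function has weights of $O(n\log n)$ bits [18], and iterated addition and comparison have circuits of fan-in two and logarithmic depth [21].

(F3) For all large $q$ there is a knapsack polytope $\operatorname{conv}\{z\in\{0,1\}^q:uz\le t\}$ with nonnegative integer data and extension complexity $2^{\Omega(q)}$. This is a recent theorem of Pelleriti and Pokutta [20, Main Theorem 4].

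Turning Boolean formulas into extended formulations is an idea of Hrubeš [13], developed in [3,10] to construct relaxations. Here we combine it with (3) and an error-correcting code to describe $Q(a,b)$ exactly.

**Proposition 5.** *Every $k$-balanced row satisfies $\operatorname{xc}(Q(a,b))\le\Phi(n,k)^{O(1)}$.*

**Proof.** A variable with coefficient zero costs two inequalities, so assume $a>0$. Let $\hat a_i=\lceil na_i/\bar a\rceil\le n$, and call $S$ a *near cover* if $\hat a(S)>nb/\bar a$. Every cover is a near cover. Every near cover is nonempty and has $a(S)>b-\bar a$.

Let $x\in[0,1]^n$ satisfy $ax\le b$, and let $S,S'$ be near covers with $y(S)<1$ and $y(S')<1$. By (3), $\sum_{i\notin S'}a_ix_i<2\bar a$. By (2), fewer than $4k$ indices outside $S'$ have $x_i>\frac12$. At most one index of $S$ has $x_i\le\frac12$. Hence $|S\setminus S'|\le4k$, and by symmetry $|S\,\triangle\,S'|\le8k$.

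Let $h$ be the least integer with $2^h>\Phi(n,8k)$. A set of size at most $8k$ is a union of eight sets of size at most $k$, so $2^h\le2\Phi(n,k)^8$. Following Varshamov's construction of linear codes, choose $\sigma_1,\dots,\sigma_n\in\mathbb F_2^h$ in turn so that no $\sigma_i$ is a sum, possibly empty, of fewer than $8k$ earlier vectors. Then no nonempty set of at most $8k$ of them sums to zero. Partition the near covers into at most $2^h$ classes according to $\sigma(S)$. We have shown:

(∗) If $x\in[0,1]^n$ and $ax\le b$, then each class contains at most one set $S$ with $y(S)<1$.

Fix a class $G$. For a formula $\varphi$ let

$$Y(\varphi)=\{y\in[0,1]^n:\ y(S)\ge1\text{ for all }S\in G\text{ that satisfy }\varphi\}.$$

Define $Z(\varphi)=Y(\varphi)$ if $\varphi$ is a literal, and

$$Z(\varphi\vee\psi)=Z(\varphi)\cap Z(\psi),\qquad Z(\varphi\wedge\psi)=\operatorname{conv}(Z(\varphi)\cup Z(\psi)).$$

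All these polytopes contain $e$. We have $Y(\varphi\vee\psi)=Y(\varphi)\cap Y(\psi)$, and $Y(\varphi\wedge\psi)$ is a convex set containing both $Y(\varphi)$ and $Y(\psi)$. By induction, $Z(\varphi)\subseteq Y(\varphi)$.

Conversely, suppose that at most one $S\in G$ has $y(S)<1$. Then $y\in Y(\varphi)$ implies $y\in Z(\varphi)$, again by induction. Only a conjunction needs an argument. If $y\in Y(\varphi\wedge\psi)$, then the exceptional set, if there is one, fails $\varphi$ or fails $\psi$. So $y\in Y(\varphi)$ or $y\in Y(\psi)$.

Let $\varphi_0$ be the formula of (F2). By (∗), $Q(a,b)$ is exactly the set of $x\in[0,1]^n$ such that $ax\le b$ and $e-x\in Z(\varphi_0)$ for every class $G$.

It remains to bound $\operatorname{xc}(Y(\varphi))$ for a literal $\varphi$. Form a layered network with nodes $(i,\tau,w)$, where $0\le i\le n$, $\tau\in\mathbb F_2^h$ and $0\le w\le n^2$. From $(i-1,\tau,w)$ there is an arc of length 0 to $(i,\tau,w)$ and an arc of length $y_i$ to $(i,\tau+\sigma_i,w+\hat a_i)$. Delete the arcs that contradict $\varphi$, and keep only the nodes reachable from the source $(0,0,0)$. Call $(n,\tau,w)$ terminal if $\tau$ is the label of $G$ and $w>nb/\bar a$.

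Paths from the source to terminals correspond to the sets in $G$ that satisfy $\varphi$. All these paths have length at least 1 if and only if there are node potentials that equal 0 at the source, are at least 1 at the terminals, and increase along each arc by at most its length. Hence $\operatorname{xc}(Y(\varphi))=O(n^32^h)$.

By (F1) and (F2), summing over the classes gives $\operatorname{xc}(Q(a,b))\le n^{O(1)}4^h$. This is $\Phi(n,k)^{O(1)}$ because $n<\Phi(n,k)$. □

**Theorem 4.** *For all large $n$ and all $2\le k\le n$, the maximum of $\operatorname{xc}(Q(a,b))$ over rows in $n$ variables of ratio at most $k$ is $\Phi(n,k)^{\Theta(1)}$, with absolute constants in the exponent. The same holds for $k$-balanced rows.*

**Proof.** By Proposition 5 we only need the lower bound. Take $r$ and $g$ from Proposition 4 with $m=n$ and $\mu=8$. Let $P$ be the polytope of (F3) with $q=rg$ and data $(u,t)$, so that $\operatorname{xc}(P)\ge\Phi(n,k)^{\Omega(1)}$.

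Apply Proposition 1 with $\varepsilon=1$ to the grouped instance of $(u,t)$, and keep the notation of its proof. The row has ratio at most $k$ and at most $n$ variables. Adding zero coefficients does not decrease the extension complexity of $Q=Q(a,b)$. Fix $j\in V$, and let $K$ be the convex hull of the incidence vectors of

$$\mathcal R=\{R\subseteq U:\ a(R)\le t_j\}.$$

We show that $\operatorname{xc}(P)\le\operatorname{xc}(K)\le4\operatorname{xc}(Q)$.

Every $R\in\mathcal R$ has $|R|\le r$. On the face of $K$ where $|R|=r$, the multipliers $2^{p-1}$ sum to at most $2^r-1$. On the smaller face where this too is an equality, each vertex selects one subset from each group. The selections that occur are exactly those whose union $S$ has $u(S)\le t$. So this face maps linearly onto $P$, which proves the first inequality.

For the second, let $\theta=1/a_j$. In $Q$, fix $x_j=\theta$ and set the other variables of $V$ to zero. The row then holds automatically, as does the inequality of any cover meeting $V\setminus\{j\}$. In the coordinates $y$, the resulting section is

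$$Q'=\{y\in[0,1]^U:\ y(U\setminus R)\ge\theta\text{ for all }R\in\mathcal R\}.$$

It contains $e$, since $U\notin\mathcal R$. We claim that

$$K=\{z\in[0,1]^U:\ y(e-z)\ge\theta\text{ for all }y\in Q'\},\tag{5}$$

where $y(e-z)$ is the inner product. The inclusion $\subseteq$ is clear. Suppose $z\in[0,1]^U\setminus K$. Since $K$ is down-monotone, there is $\pi\ge0$ with $\pi z>\max_{R\in\mathcal R}\pi(R)$. Equivalently,

$$0\le\pi(e-z)<\min_{R\in\mathcal R}\pi(U\setminus R).$$

Scale $\pi$ so that this minimum is $\theta$, and put $y_i=\min\{\pi_i,\theta\}$. Then $y\in Q'$ and $y(e-z)<\theta$. This proves (5).

As in Martin [17], apply LP duality to $\min\{y(e-z):y\in Q'\}$, written over a smallest extended formulation of $Q'$. This expresses the condition in (5) by linear equations, $\operatorname{xc}(Q')$ sign constraints on the dual variables, and one inequality for the dual objective. Hence $\operatorname{xc}(K)\le\operatorname{xc}(Q)+1+2|U|$. Finally, the cube $[0,1]^U$ is a face of $Q$, so $\operatorname{xc}(Q)\ge|U|$, and the second inequality follows. □

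## 6. Two nearby problems are NP-complete

The *extended cover inequality* of a minimal cover $C$ is $x(E)\le|C|-1$, where $E=C\cup\{j:a_j\ge\max_{i\in C}a_i\}$. Del Pia et al. [8] proved that separating these inequalities is NP-complete, using rows of unbounded ratio. We show that, unless P = NP, the polynomial case of Theorem 1 extends neither to them nor to slightly infeasible points.

**Theorem 5.** *For every fixed rational $\varepsilon>0$, the following problems are NP-complete for rows of ratio at most $1+\varepsilon$.*

*(a) Given one row and $x\in[0,1]^n$ with $ax\le(1+\varepsilon)b$, does $x$ violate a cover inequality?*

*(b) Given $(A,d,c)$ and a point $x^*$ that is the unique optimum of (1), does $x^*$ violate an extended cover inequality?*

**Proof.** Both problems are in NP. Take an instance of SSP with $q\ge2$, append $q$ zeros, and let $U$ index the $2q$ numbers. The question becomes whether some $R\subseteq U$ has $|R|=q$ and $u(R)=t$. We may assume $t\le u(U)$. Let

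$$B=u(U)+1,\qquad M=\lceil1/\varepsilon\rceil(2q+1)B,\qquad a_i=M+u_i\quad(i\in U).$$

All coefficients below lie in $[M,M+B]$, so the ratio is at most $1+\varepsilon$.

(a) Let $T=qM+t$, $b=T-1$ and $y_i=a_i/(T+1)\le1$. A set $C$ is a violated cover if and only if $a(C)=T$, that is, $|C|=q$ and $u(C)=t$. Now add $p=\lceil4q/\varepsilon\rceil$ variables with coefficient $M$ and value 1, and increase $b$ by $pM$. The answer is unchanged, since the new indices can be added to any violated cover. We then have $ax\le4qM+pM\le(1+\varepsilon)b$.

(b) Add to $U$ a set $V$ of $q+1$ variables with coefficient $M+B$. Let $\theta=1/(4qB)$ and

$$b=(q+1)M+B+t-1,\qquad x_i=\theta(B-u_i)\quad(i\in U),\qquad x(V)=q-\theta(qB-t-1),$$

with $x$ constant on $V$. Then $x$ lies in the unit cube and $x(N)\le q+\frac12$. Hence $ax\le(M+B)(q+\frac12)\le(q+1)M\le b$.

No $q$ indices form a cover, and neither do $q+1$ indices of $U$. Since $x(N)<q+1$, a cover $C$ with a violated extended inequality has exactly $q+1$ elements, and so it meets $V$. Any cover of this size is minimal.

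Let $|C|=q+1$ with $C\cap V\ne\emptyset$, and put $R=C\cap U$, so $|R|\le q$. The extended inequality is $x(V)+x(R)\le q$. It is violated if and only if $|R|B-u(R)\ge qB-t$. As $t<B$, this means $|R|=q$ and $u(R)\le t$. When $|R|=q$, the set $C$ is a cover if and only if $u(R)\ge t$. So a violated inequality exists exactly when the answer to SSP is yes.

Finally, apply Proposition 2. Each extended cover inequality of a set packing row is the row itself, so the answer is unchanged. □

## References

[1] J. Alman, V. Vassilevska Williams, Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783, 2026.

[2] E. Balas, Disjunctive programming: properties of the convex hull of feasible points, Discrete Appl. Math. 89 (1998) 3–44.

[3] A. Bazzi, S. Fiorini, S. Huang, O. Svensson, Small extended formulation for knapsack cover inequalities from monotone circuits, Proc. SODA, 2017.

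[4] K. Bringmann, A. Kulik, K. Węgrzycki, Fine-grained complexity of approximating vector knapsack: a faster algorithm and equivalence with $k$-SUM in 2D, arXiv:2608.27600, 2026.

[5] T.M. Chan, R. Itakura, Z. Ma, Y. Yu, 3SUM made simpler (without matrix multiplication), $k$-SUM hypothesis refuted for odd $k$, and real 3SUM/APSP derandomized, arXiv:2610.42012, 2026.

[6] T.H. Cormen, C.E. Leiserson, R.L. Rivest, C. Stein, Introduction to Algorithms, 3rd ed., MIT Press, Cambridge, MA, 2009.

[7] H. Crowder, E.L. Johnson, M.W. Padberg, Solving large-scale zero-one linear programming problems, Oper. Res. 31 (1983) 803–834.

[8] A. Del Pia, J. Linderoth, H. Zhu, On the complexity of separating cutting planes for the knapsack polytope, arXiv:2111.06556, 2022.

[9] C.E. Ferreira, On combinatorial optimization problems arising in computer systems design, Ph.D. Thesis, Technische Universität Berlin, 1994.

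[10] S. Fiorini, T. Huynh, S. Weltge, Strengthening convex relaxations of 0/1-sets using Boolean formulas, Math. Program. 190 (2021) 467–482.

[11] Z. Gu, G.L. Nemhauser, M.W.P. Savelsbergh, Lifted cover inequalities for 0-1 integer programs: complexity, INFORMS J. Comput. 11 (1999) 117–123.

[12] C. Hojny, C. Roy, Computational aspects of lifted cover inequalities for knapsacks with few different weights, arXiv:2412.14919, 2024.

[13] P. Hrubeš, On the nonnegative rank of distance matrices, Inform. Process. Lett. 112 (2012) 457–461.

[14] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001) 512–530.

[15] K. Kaparis, A.N. Letchford, Separation algorithms for 0-1 knapsack polytopes, Math. Program. 124 (2010) 69–91.

[16] D. Klabjan, G.L. Nemhauser, C. Tovey, The complexity of cover inequality separation, Oper. Res. Lett. 23 (1998) 35–40.

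[17] R.K. Martin, Using separation algorithms to generate mixed integer model reformulations, Oper. Res. Lett. 10 (1991) 119–128.

[18] S. Muroga, Threshold Logic and Its Applications, Wiley, New York, 1971.

[19] J. Nederlof, E.J. van Leeuwen, R. van der Zwaan, Reducing a target interval to a few exact queries, Proc. MFCS, 2012.

[20] N. Pelleriti, S. Pokutta, Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578, 2026.

[21] I. Wegener, The Complexity of Boolean Functions, Wiley-Teubner, Stuttgart, 1987.
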